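# How Sparse Are ℓ₁ Solutions in Infinite Dimensional Feature Spaces? Sharp Constants in Two Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset, Swirszcz, Srebro and Zhu showed that an ℓ₁ regularized fit to $n$ observations over a compact family of features needs at most $n+1$ of them. We ask how far this bound can be lowered on random data when each feature has about $d$ continuous parameters. We use quadratic loss and count the features in the sparsest optimal solution. Our contributions are: a. A counting formula for semialgebraic feature spaces; b. A proof that the count is $(1-o(1))n$ for standardized ReLU features with Gaussian inputs, Gaussian noise and a signal of moderate norm, at interpolation or under weak regularization, when $d\ll n\le\exp(d^{1/7})$; c. An improved bound $(\vartheta_p(1-\alpha)+o(1))n$, with an explicit $\vartheta_p<1$, for rank one tensor features of order $p\ge3$ fitted to Gaussian noise, when the penalty is a fixed fraction $\alpha\in(0,1)$ of the level at which the solution vanishes; and d. A matching lower bound for all $\alpha$ in an interval $(\alpha_p,1)$.

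## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be a sample and $\{\phi_\omega\}$ a possibly uncountable family of features. Write $D\subset\mathbb R^n$ for the set of feature columns $(\phi_\omega(x_i))_i$ and their negatives. Least squares with an ℓ₁ penalty seeks a positive measure $P$ on $D$ solving

$$\min_P\ \tfrac12\Big|y-\int z\,dP(z)\Big|^2+\lambda P(D).\tag{1}$$

At $\lambda=0$ we take (1) to mean interpolation with the least mass $P(D)$. Rosset et al. (2007) studied the constrained form of this problem and deduced from Carathéodory's theorem:

> If $D$ is compact, some optimal measure has at most $n+1$ atoms.

For finite $D$ there is little room for improvement. Almost every $y$ needs $n$ features for interpolation, and for $\lambda>0$ the smallest support size estimates the degrees of freedom without bias (Dossal et al. 2013).

In a continuum, features can move. If each has $d$ parameters, then $O(n/d)$ of them may fit any response, as in ReLU networks (Bubeck et al. 2020). Optimal solutions sometimes realize this saving. For the trace norm, where $D=\{\pm\omega\omega^T:|\omega|=1\}$, they need only $d\approx\sqrt{2n}$ atoms.

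The closest earlier work is by Poon and Peyré (2019). Under nondegeneracy assumptions, they express the degrees of freedom of (1) through the curvature of the dual certificate and show that it is below the parameter count. Other results give finite support, or exact support recovery at low noise, for ReLU networks (de Dios and Bruna 2020, Del Grande et al. 2026). In the worst case, Carathéodory's bound is nearly attained for certain moment cones (di Dio and Kummer 2021). These results leave two questions open:

1. Can typical data attain the bound, constant included, in a curved feature space where $o(n)$ features would fit?
2. When the bound is not attained, what fraction of it is used?

Sections 2 and 3 develop a counting formula. In Section 4 we answer the first question positively for standardized ReLU features on noisy Gaussian data. In Section 5 we treat the second for symmetric tensors of order $p\ge3$ and a pure noise response. On an initial interval of the regularization path, the fraction tends to $\vartheta_p(1-\alpha)$, where

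$$\vartheta_p=\frac{S-1}{S+p-1},\qquad \log S=\frac{(S-1)(S+p-1)}{pS},\quad S>1.\tag{2}$$

For example, $\vartheta_3\approx0.377$ and $\vartheta_4\approx0.507$. For the remaining $\alpha\in(0,1)$ we prove that this expression is an upper bound.

We write $N=N_\lambda(y)$ for the least number of atoms in a solution of (1), $|\cdot|$ for the Euclidean norm, and $C,c$ for positive constants that may change between lines.

*Remark:* Solutions need not be unique. A lower bound on $N$ applies to all of them.

## 2 Certificates and curvature

Assume that $D=-D$ is compact, semialgebraic and spans $\mathbb R^n$. Let $\|y\|_D$ be the least mass of a measure representing $y$, and let $D^\circ=\{G:\langle G,z\rangle\le1\ \forall z\in D\}$. All solutions of (1) share the fit $f=\int z\,dP$ and the mass $m=P(D)\le\|y\|_D$.

For $\lambda>0$ the residual $r=y-f$ is the projection of $y$ on $\lambda D^\circ$, and we set $G=r/\lambda$. For $\lambda=0$ we set $G=\nabla\|y\|_D$, which exists almost everywhere. In both cases the *certificate* $G\in D^\circ$ is the gradient of a convex Lipschitz function of $y$, and every solution satisfies

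$$y=\lambda G+\int z\,dP,\qquad\langle G,z\rangle=1\ \text{ on }\operatorname{supp}P.\tag{3}$$

The atoms of a sparsest solution are linearly independent. Indeed, a relation $\sum c_jz_j=0$ forces $\sum c_j=0$, and moving the weights along it removes an atom. Thus $N\le n$.

Write $D$ as a finite union of smooth semialgebraic submanifolds, which we call pieces. An atom $z_j$ maximizes $\langle G,\cdot\rangle$ on any piece containing it. Its *curvature* $H_j\succeq0$ is minus the Hessian of this function on that piece. Operators on a tangent space are extended by zero to $\mathbb R^n$ when necessary.

## 3 Counting the features in a solution

### 3.1 Counting formula

**Theorem 1.** *Fix $\lambda\ge0$ and $h>0$. For almost every $y$, the matrix $M=\nabla G\succeq0$ exists and some sparsest solution $\sum_{j=1}^N\beta_j\delta_{z_j}$ has the following property. Let $k_j$ count the eigenvalues of $H_j$ below $h$, and put $B_h=\sum_j\beta_j\max(H_j,h)^{-1}$, with the maximum taken on eigenvalues. Then*

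$$N\le n-\lambda\operatorname{tr}M-\operatorname{tr}(B_hM)\le N+\sum_jk_j,\tag{4}$$

*and $\operatorname{tr}(B_hM)\le(\operatorname{tr}B_h\operatorname{tr}M)^{1/2}$.*

The term $\operatorname{tr}(B_hM)$ measures the degrees of freedom spent on moving atoms. Like Poon and Peyré, we differentiate the optimality conditions. Selecting the solution semialgebraically lets us dispense with nondegeneracy.

*Proof.* By definable choice and $C^1$ cell decomposition (van den Dries 1998), we can select a sparsest solution so that, near almost every $y$, the number $N$ and the pieces are constant and $G,\beta_j,z_j$ are $C^1$.

Let $U$ be the span of the $z_j$ and of the kernels of the $H_j$ within their tangent spaces. Let $\Pi$ project on $U^\perp$, and put $B=\sum\beta_jH_j^+$, using pseudoinverses.

Differentiate in a direction $v$. Since $G$ is normal to the piece at $z_j$, the equation $\langle G,z_j\rangle=1$ gives $Mv\perp z_j$. Differentiating the normality condition shows that the tangential part of $Mv$ is $H_j\dot z_j$. Hence $Mv\perp U$ and $\dot z_j\equiv H_j^+Mv$ modulo $U$. The first equation in (3) now gives

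$$M=\Pi M\Pi,\qquad\Pi(\lambda I+B)M=\Pi.$$

Therefore $\dim U=n-\lambda\operatorname{tr}M-\operatorname{tr}(BM)$ and $M^{1/2}BM^{1/2}\preceq I$.

As $M$ annihilates the kernels of the $H_j$, the matrix $M^{1/2}(B-B_h)M^{1/2}$ lies between $0$ and $I$. Its rank is at most the total number of eigenvalues of the $H_j$ in $(0,h)$. Together with $N\le\dim U\le N+\sum\dim\ker H_j$, this proves (4).

Finally, the singular values of $B_h^{1/2}M^{1/2}$ are at most one. The sum of their squares is thus at most their sum, which is at most $(\operatorname{tr}B_h\operatorname{tr}M)^{1/2}$. ∎

### 3.2 A lower bound for standardized piecewise linear features

**Corollary 1.** *Suppose that $D$ consists of the unit vectors in finitely many polyhedral cones of dimension at most $d+1$. If $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$, then*

$$\mathbb E(n-N)\le(\lambda+\sqrt d)\,\mathbb E\|\varepsilon\|_D+\tfrac12\sqrt d\,\|\mu\|_D.$$

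*Proof.* Take as pieces the unit vectors in the relative interiors of the faces. They are open subsets of great spheres, so $H_j=I$. With $h=1$ we have $k_j=0$ and $\operatorname{tr}B_1\le dm$. Theorem 1 gives

$$n-N\le\lambda\operatorname{tr}M+\tfrac12\sqrt d\,(\operatorname{tr}M+m).$$

The distributional divergence of $G$ is a positive measure with absolutely continuous part $\operatorname{tr}M$. Gaussian integration by parts yields $\mathbb E\operatorname{tr}M\le\mathbb E\langle\varepsilon,G\rangle\le\mathbb E\|\varepsilon\|_D$. Also $m\le\|\mu\|_D+\|\varepsilon\|_D$. ∎

## 4 Example: standardized ReLU networks

Let the rows $x_i$ of $X$ be independent $\mathcal N(0,I_d)$ vectors. We use all ReLU features and, as is customary for the Lasso, scale each nonzero column to unit length:

$$D=\Big\{\pm\frac{(Xw-b\mathbf 1)_+}{|(Xw-b\mathbf 1)_+|}:w\in\mathbb R^d,\ b\in\mathbb R\Big\}.$$

**Theorem 2.** *Assume $n/d\to\infty$ and $\log n\le d^{1/7}$. Let $y=\mu+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$, and $\mu=\mu(X)$ satisfies $\|\mu\|_D=o(n/\sqrt d)$ in probability. If $0\le\lambda=o\big(\sqrt{d\log\log(n/d)}\big)$, then $N/n\to1$ in probability.*

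The signal may be any deterministic network $\sum a_k(w_k\cdot x-b_k)_+$ with $\sum|a_k|(|w_k|+|b_k|)=O(1)$, since then $\mathbb E\|\mu\|_D=O(\sqrt n)$.

Define $\ell\sim\log(n/d)$ by $e^\ell\,\ell\log\ell=16n/d$. We use the following consequence of Gaussian restricted isometry (Candès and Tao 2005). On an event $\mathcal A$ of probability tending to one, every set of at most $cd/\ell$ inputs is linearly independent, and some $w_0$ has $w_0\cdot x_i=1$ on that set and $w_0\cdot x_i<1$ off it.

On $\mathcal A$, any nonnegative vector supported on such a set is a ReLU column: interpolate it linearly there and add a large multiple of $w_0\cdot x-1$. Splitting an arbitrary $v\in\mathbb R^n$ into blocks and signs represents it with $O(n\ell/d)=o(n)$ neurons, and gives

$$\|v\|_D\le C\sqrt{n\ell/d}\;|v|.\tag{5}$$

Thus narrow interpolants exist. The proof of Theorem 2 uses a better bound for Gaussian vectors.

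**Proposition 1.** *Under the assumptions of Theorem 2, $\mathbb E[\|\varepsilon\|_D1_{\mathcal A}]\le Cn/\sqrt{d\log\ell}$ for large $n$.*

*Proof (of Theorem 2).* The map $(w,b)\mapsto(Xw-b\mathbf1)_+$ is linear on each of finitely many polyhedral cones covering $\mathbb R^{d+1}$. Apply Corollary 1 conditionally on $X$, on the event $\mathcal A$. Proposition 1 gives $\mathbb E[n-N\mid X]=o(n)$ in probability. Since $n-N\ge0$, Markov's inequality finishes the proof. ∎

*Proof (of Proposition 1).* We average neurons with a high threshold, favoring those whose active points have large responses. Let $Z$ be standard normal and $\tau=e^{-\ell}$, and choose $b$ with $\mathbb P(|Z|>b)=\tau$. Set

$$\chi(t)=(t-b)_+,\qquad a=\mathbb E\chi(Z),\qquad\psi(t)=1\{|t|>b\}-\tau.$$

The overshoot of $Z$ above $b$ has a log-concave density, so its second moment is at most twice its squared mean. Hence $\mathbb E\chi(Z)^2\le4a^2/\tau$.

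Fix $u\in[-1,1]^n$ with $|u|^2\le2n/\ell$, so that $|u|^2\tau\le(d/8)\log\ell$. With $dw$ the uniform probability on the unit sphere, define

$$F^u=\int\prod_j\big(1+u_j\psi(w\cdot x_j)\big)\,\chi(Xw)\,dw.$$

The product is nonnegative and has mean one. By independence and Cauchy–Schwarz,

$$\mathbb EF_i^u=a\big(1+(1-\tau)u_i\big),\qquad\mathbb E\|F^u\|_D\le a\sqrt{8n/\tau}.\tag{6}$$

For standard normals $Z,Z'$ with correlation $q$, put $R(q)=\mathbb E\psi(Z)\psi(Z')$ and $\Gamma(q)=\mathbb E\chi(Z)\chi(Z')/a^2$. Expanding the square gives

$$\mathbb E(F_i^u)^2\le(\mathbb EF_i^u)^2\;\mathbb E_q\big[e^{|u|^2R(q)}\Gamma(q)\big],\tag{7}$$

where $q$ is the inner product of two independent uniform unit vectors.

Hypercontractivity (Nelson 1973) states that $\mathbb Eg(Z)g(Z')\le\|g\|_{1+|q|}^2$. With Hölder's inequality it gives

$$\Gamma(q)\le(4/\tau)^{2|q|}\le e^{3\ell|q|},\qquad R(q)\le\tau e^{-\ell(1-|q|)/2}.$$

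Since $\psi$ is even and centered, $R$ is a power series in $q^2$ with nonnegative coefficients and no constant term. Thus $R(q)/q^2$ increases with $|q|$. For $|q|\le1-\ell^{-1/2}$ it follows that $|u|^2R(q)\le\gamma dq^2$, where $\gamma=e^{-\sqrt\ell/2}\log\ell$.

The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. The remaining values of $q$ therefore have probability at most $\ell^{-d/5}$, and contribute at most $\ell^{d/8-d/5}e^{3\ell}\le e^{-d}$ to the last expectation in (7). As $\sqrt d\,q$ is subgaussian uniformly in $d$, that expectation is at most $1+C\eta$, with $\eta=\gamma+\ell/\sqrt d$. Hence $\operatorname{Var}F_i^u\le Ca^2\eta$.

Now put $\bar\varepsilon_i=\varepsilon_i1\{|\varepsilon_i|\le\sqrt\ell,\ |\varepsilon|^2\le2n\}$, take $u=\bar\varepsilon/\sqrt\ell$, and define

$$v=\frac{\sqrt\ell\,(F^u-F^{-u})}{2a(1-\tau)}.$$

By (6), $\mathbb E[v\mid\varepsilon]=\bar\varepsilon$ and $\mathbb E\|v\|_D\le C\sqrt{n\ell/\tau}\le Cn/\sqrt{d\log\ell}$. The variance bound gives $\mathbb E|\varepsilon-v|^2\le Cn(\ell\eta+e^{-\ell/4})$. By (5),

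$$\mathbb E[\|\varepsilon-v\|_D1_{\mathcal A}]\le\frac{Cn}{\sqrt d}\big(\ell^2\eta+\ell e^{-\ell/4}\big)^{1/2}.$$

The expression in parentheses is $O(\ell^{-1/2})$ because $\ell\le d^{1/7}$. ∎

## 5 Example: rank one tensor features

Fix $p\ge3$ and identify $\mathbb R^n$, $n=\binom{d+p-1}{p}$, with the symmetric tensors of order $p$ on $\mathbb R^d$. Take an orthonormal basis as inputs and $\phi_\omega(x)=\langle x,\omega^{\otimes p}\rangle$ as features, so that

$$D=\{\pm\omega^{\otimes p}:|\omega|=1\}.$$

Then $\|\cdot\|_D$ is the tensor nuclear norm, and $N$ is the symmetric nuclear rank of the fit (Friedland and Lim 2018).

Let $\nu=p-1$. Equation (2) has a unique root $S>1$, and $S>\nu$ (Appendix A). Put

$$E_0=\frac{S+\nu}{\sqrt{pS}},\qquad\lambda_0=E_0\sqrt d,\qquad\rho=\frac{2\sqrt{\nu S}}{S+\nu}<1.$$

For standard Gaussian $y$, the ground state formula for the spherical $p$-spin model (Auffinger et al. 2013; in this form, Chen and Sen 2017) says that

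$$\max_{z\in D}\langle y,z\rangle/\lambda_0\to1\quad\text{in probability.}\tag{8}$$

So $\lambda_0$ is asymptotically the penalty at which the solution becomes nonzero.

**Theorem 3.** *Let $y\sim\mathcal N(0,I_n)$ and $\lambda=\alpha\lambda_0$, with $p\ge3$ and $\alpha\in(0,1)$ fixed. As $d\to\infty$, in probability:*

*(a) $N/n\le\vartheta_p(1-\alpha)+o(1)$.*

*(b) There is $\alpha_p<1$ such that $N/n\to\vartheta_p(1-\alpha)$ whenever $\alpha>\alpha_p$.*

*(c) If $\alpha>\rho$, then $N/n\ge c-o(1)$ for some $c=c(p,\alpha)>0$.*

**Remark 1** *The same fitted values can be obtained from $O(n/(d\delta^2))$ features with mass at most $(1+\delta)m$, for any $\delta\in(0,1)$. Sampling $k$ atoms from an optimal measure, as in Maurey's argument, leaves an error $T$ with $|T|\le m/\sqrt k$. Splitting $T$ into $d^{p-1}$ fibers and polarizing represents it with $O(d^{p-1})$ atoms of total mass $O(d^{(p-1)/2}|T|)$. Take $k=Cd^{p-1}/\delta^2$. In cases (b) and (c), exact optimality thus costs a factor of order $d$ in sparsity.*

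We prove Theorem 3 by evaluating each term of (4). Below, random $o(\cdot)$ terms are meant in probability, and "w.h.p." means with probability tending to one. Write

$$J=\nabla r=\lambda M,\qquad\Delta=r-\alpha y.$$

Since $0\preceq J\preceq I$, both $r$ and $\Delta$ are 1-Lipschitz in $y$. Both are odd.

At $z=s\omega^{\otimes p}$, $s=\pm1$, identify $\omega^\perp$ isometrically with the tangent space of $D$ by $v\mapsto s\sqrt p\,\operatorname{sym}(\omega^{\otimes(p-1)}\otimes v)$. Let $P_z$ project on this space. For a tensor $T$, the function $\langle T,\cdot\rangle$ on $D$ has gradient $P_zT$ and Hessian

$$\rho\lambda_0W_z(T)-\langle T,z\rangle I,\qquad W_z(T)=s\sqrt{\tfrac{p\nu}{4d}}\;T(\omega,\dots,\omega,\cdot,\cdot)\big|_{\omega^\perp}.\tag{9}$$

In particular $H_j=I-(\rho/\alpha)W_{z_j}(r)$.

The map $T\mapsto W_z(T)$ is $(2d)^{-1/2}$-Lipschitz for the Frobenius norm. The matrix $W_z(y)$ is independent of $\langle y,z\rangle$ and $P_zy$. It is a GOE matrix, with limiting semicircle law $\mathsf s$ on $[-1,1]$ and $\mathbb P(\lambda_{\max}>1+t)\le e^{-t^2d}$.

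By (8) and polarization, w.h.p. the multilinear forms $y,r,\Delta$ are $O(\sqrt d)$ on unit vectors. Their first three derivatives on $D$ are then $O(\sqrt d)$ in operator norm. Their matrices $W_z$, extended by zero on $\omega$, are $O(1)$ and $O(1)$-Lipschitz in $\omega$ in operator norm.

### 5.1 The residual is nearly proportional to the response

Let $dz$ be the uniform probability on $D$ and $\Sigma=\int zz^Tdz$. For a standard Gaussian $g\in\mathbb R^d$, the top Wiener chaos gives $\mathbb E\langle T,g^{\otimes p}\rangle^2\ge p!\,|T|^2$. Hence

$$\operatorname{tr}\Sigma=1,\qquad\Sigma\succeq(1-o(1))I/n.\tag{10}$$

For $\theta>0$ and $\sigma\in(0,1)$, change the law of $y$ so that $\langle y,z\rangle\sim\mathcal N(\theta,\sigma^2)$ and $P_zy\sim\mathcal N(0,\sigma^2I)$ independently, leaving the other coordinates alone. Let $L_z(y)$ be the likelihood ratio.

**Lemma 1.** *If $\theta=E\sqrt d$ with $E,\sigma$ fixed and $E^2<(1-\sigma^2)E_0^2$, then $\mathbb E\big|\int L_z\,z\,dz-\theta\Sigma y\big|^2=o(d/n)$.*

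The proof, given in Appendix A, is a smoothed version of the second moment computation for critical points in Subag (2017).

**Proposition 2.** *We have $\mathbb E|\Delta|^2=o(n)$, $\operatorname{tr}J=\alpha n+o(n)$ and $\lambda_0m=(1-\alpha)n+o(n)$. Uniformly in $z\in D$, $\|W_z(\Delta)\|_F^2=o(d)$ and the spectral distribution of $W_z(y)$ tends to $\mathsf s$.*

*Proof.* Since $r\in\lambda D^\circ$, we have $\mathbb E\langle r,\int L_zz\,dz\rangle\le\lambda$. Lemma 1 and Stein's identity give $\theta\,\mathbb E\operatorname{tr}(\Sigma J)\le\lambda+o(\sqrt d)$. Using (10) and letting $E\uparrow E_0$, we get $\mathbb E\langle y,\Delta\rangle=\mathbb E\operatorname{tr}J-\alpha n\le o(n)$.

By (8), $\lambda D^\circ$ contains a point $r_0=\alpha'y$ with $0\le\alpha'\le\alpha$ and $\alpha'\to\alpha$. The projection inequality $\langle y-r,r_0-r\rangle\le0$ gives

$$|\Delta|^2\le(1-\alpha)\langle y,\Delta\rangle+(\alpha-\alpha')|y|^2.$$

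Thus $\mathbb E|\Delta|^2=o(n)$. The claim about $m$ follows from $\lambda m=\langle r,f\rangle$. The claim about $J$ follows from the identity $\mathbb E(\langle y,r\rangle-\operatorname{tr}J)^2=\mathbb E(|r|^2+\operatorname{tr}J^2)\le2n$ (Bellec and Zhang 2021, Theorem 2.1).

The covariance of $\Delta$ has trace $o(n)$, and is at most $I$ by Poincaré's inequality. By rotation invariance and (10), $\mathbb E\langle\Delta,z\rangle^2=\operatorname{tr}(\Sigma\operatorname{Cov}\Delta)=o(1)$ for every $z\in D$. Polarizing each entry gives $\mathbb E\|W_z(\Delta)\|_F^2=o(d)$.

For fixed $z$, Gaussian concentration bounds by $2e^{-c\delta^2d^2}$ the probability that $\|W_z(\Delta)\|_F/\sqrt d$, or the average of a 1-Lipschitz function over the spectrum of $W_z(y)$, deviates from its mean by $\delta$. A $\delta$-net of $D$ with $(C/\delta)^d$ points makes both claims uniform. ∎

### 5.2 Features of nearly maximal correlation

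From now on $\theta=\lambda_0$, the number $\sigma$ is small and fixed, and $C$ depends only on $p$. Call $z$ *$\sigma$-high* if $\langle y,z\rangle\ge(1-\sigma^4)\lambda_0$. By (8) and the Hessian bound, w.h.p. all such points have $|P_zy|\le C\sigma^2\sqrt d$.

Put $h_0=(1-\rho)/2$ and, for $\gamma$ tangent to $D$ at $z$,

$$K_z=\max\big(|I-\rho W_z(y)|,h_0\big)^{-1},\qquad z(\gamma)=\exp_z(\sigma K_z\gamma/\lambda_0).$$

Writing $\rho=2t/(1+t^2)$ with $t^2=\nu/S<1$, the Chebyshev generating functions give

$$\int\frac{d\mathsf s(x)}{1-\rho x}=\frac{S+\nu}S,\qquad\int\log(1-\rho x)\,d\mathsf s(x)=\frac\nu{2S}-\log\frac{S+\nu}S.\tag{11}$$

The next lemma lets us pass from estimates under the changed law to statements about every high point.

**Lemma 2.** *W.h.p. the following holds for every $\sigma$-high $z$. Let $\Gamma\subset\{\gamma:||\gamma|-\sqrt d|\le\sigma\sqrt d\}$ have standard Gaussian measure at least $1/2$. Then each $z'\in z(\Gamma)$ has $|z'-z|\le C\sigma$ and $|P_{z'}y|\le(1+C\sigma)\sigma\sqrt d$, and*

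$$\int_{z(\Gamma)}L_{z'}\,dz'\ge e^{-C\sigma d}.$$

*Proof.* The first two bounds follow from $\|K_z\|\le1/h_0$, $\|(I-\rho W_z(y))K_z\|\le1$, (9) and Taylor's theorem. Likewise $|\langle y,z'\rangle-\lambda_0|\le C\sigma^2\sqrt d$. Hence

$$L_{z'}\ge\sigma^{-d}\exp\big(d(E_0^2-1)/2-C\sigma d\big).$$

The Gaussian density is small on $\Gamma$, so $\Gamma$ has volume at least $(2\pi e)^{d/2}e^{-C\sigma d}$. The map $\gamma\mapsto z(\gamma)$ is injective there, with Jacobian at least $(\sigma/\lambda_0)^{d-1}\det K_z\,e^{-C\sigma d}$. The volume of $D$ is $(2\pi ep/d)^{d/2}e^{o(d)}$.

By Proposition 2 and (11), the logarithm of the integral, divided by $d$, is therefore at least $-C\sigma$ plus

$$\frac{E_0^2-1-\log(pE_0^2)}2+\log\frac{S+\nu}S-\frac\nu{2S}=\frac12\Big[\frac{(S-1)(S+\nu)}{pS}-\log S\Big].$$

This vanishes by (2). ∎

We now show that, when tested against $K_z$, the Jacobian $J$ acts like $\alpha I$, although the atoms depend on $y$.

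**Proposition 3.** *Let $e(z)=\operatorname{tr}\big(K_z(J-\alpha I)\big)$. W.h.p., $|e(z)|\le C\sqrt\sigma\,d$ at every $\sigma$-high $z$ with $\langle r,z\rangle=\lambda$.*

*Proof.* Fix $z$ and all coordinates of $y$ except $g=P_zy$. This fixes $K_z$. For $t=\pm\sqrt\sigma$ and small $\sigma$, the map $F(g)=tK_z\Delta$ is $\frac12$-Lipschitz. Changing variables by the bijection $g\mapsto g+F(g)$ gives

$$\mathbb E\Big[L_z\det(I+\nabla F)\exp\Big(-\frac{2\langle g,F\rangle+|F|^2}{2\sigma^2}\Big)\Big]=1.$$

Also $\log\det(I+\nabla F)\ge te(z)-C\sigma d$. Integrating over $z$ and applying Markov's inequality, w.h.p. for both signs of $t$,

$$\int L_z\exp\Big(te(z)-\frac{2\langle g,F\rangle+|F|^2}{2\sigma^2}\Big)dz\le e^{C\sigma d}.\tag{12}$$

Now let $z$ be as in the statement. It maximizes $\langle r,\cdot\rangle$, so $P_zr=0$. Consequently $|P_z\Delta|\le C\sigma^2\sqrt d$ and $|\langle\Delta,z\rangle|\le\sigma^4\lambda_0$.

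Let $\Gamma$ consist of the $\gamma$ in the shell of Lemma 2 with $|W_z(\Delta)K_z\gamma|\le\sigma\sqrt d$. Its Gaussian measure tends to one, uniformly in $z$, because $\|W_z(\Delta)\|_F^2=o(d)$. At $z'\in z(\Gamma)$, Taylor's theorem and (9) give $|P_{z'}\Delta|\le C\sigma^2\sqrt d$. The fraction in (12) is thus at most $C\sigma d$ there.

Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so

$$|e(z')-e(z)|\le\sqrt{2d}\,\|K_{z'}-K_z\|_F\le C\sigma d.$$

Restricting (12) to $z(\Gamma)$ and using Lemma 2 gives $te(z)\le C\sigma d$ for both signs. ∎

### 5.3 Curvature at the atoms

To control the $k_j$ we compare $r$ with $y$. The following comparison is known (compare Hargé 2004), and Appendix A recalls its martingale proof.

**Lemma 3.** *If $r(y)$ is 1-Lipschitz with mean zero and $Q$ is convex and Lipschitz, then $\mathbb EQ(r)\le\mathbb EQ(y)$.*

**Proposition 4.** *(i) There is $\alpha_p<1$ such that, for $\alpha>\alpha_p$, w.h.p. all atoms have $H_j\succeq(h_0/3)I$. (ii) For $\alpha>\rho$ there are constants $h\in(0,h_0]$ and $k$ such that w.h.p. each $H_j$ has at most $k$ eigenvalues below $h$.*

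*Proof.* (i) Choose $x$ with $1<x<(1-h_0)/\rho$. By independence,

$$\mathbb E\int L_z\,1\{\lambda_{\max}(W_z(y))>x\}\,dz\le e^{-(x-1)^2d}.$$

If some $\sigma$-high $z$ had $\rho\lambda_{\max}(W_z(y))>1-h_0$, Lemma 2 would make this integral at least $e^{-C\sigma d}$. For a small enough $\sigma$, Markov's inequality excludes this w.h.p.

For $\kappa\in(0,1)$ consider the convex, $O(1)$-Lipschitz function

$$Q(T)=\max_{z\in D}\big[(1-\kappa)\langle T,z\rangle+\kappa\rho\lambda_0\,\lambda_{\max}(W_z(T))\big].$$

For $T=y$, the bracket is at most $(1-\kappa h_0+o(1))\lambda_0$ at $\sigma$-high points and at most $(1-\sigma^4+C\kappa)\lambda_0$ elsewhere. Fix $\kappa$ small enough that the first bound is the larger. Concentration and Lemma 3 then give $Q(r)\le(1-2\kappa h_0/3)\lambda_0$ w.h.p.

Evaluating the bracket at an atom gives $Q(r)\ge\lambda-\kappa\lambda_0\,\lambda_{\min}(H_j)$. Take $\alpha_p=1-\kappa h_0/3$.

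(ii) Choose $\delta>0$ with $\rho(1+3\delta)<\alpha$. Let $Q_z(T)$ be the Frobenius distance from $W_z(T)$ to the convex set $\{W\preceq(1+\delta)I\}$. By Lemma 3 and the GOE tail bound, $\mathbb EQ_z(r)\le\mathbb EQ_z(y)\le1$ for large $d$. Hence $\mathbb P(Q_z(r)>1+t)\le e^{-t^2d}$.

For a large constant $t$, w.h.p. $Q_z(r)\le1+t$ throughout a net of mesh $c\delta$. At each net point, at most $k=(1+t)^2/\delta^2$ eigenvalues of $W_z(r)$ exceed $1+2\delta$. By Weyl's inequality, at most $k$ exceed $1+3\delta$ at any $z\in D$. Take $h=\min\{h_0,\,1-\rho(1+3\delta)/\alpha\}$. ∎

*Proof (of Theorem 3).* Fix $h\in(0,h_0]$. Since $H_j=I-\rho W_{z_j}(y)-(\rho/\alpha)W_{z_j}(\Delta)$, Proposition 2 and (11) give, uniformly in $j$,

$$\|\max(H_j,h)^{-1}-K_{z_j}\|_F=o(\sqrt d),\qquad\operatorname{tr}K_{z_j}=d\,\frac{S+\nu}S+o(d).$$

Moreover, by (8) and Proposition 2,

$$\sum_j\beta_j\Big(\max_{z\in D}\langle y,z\rangle-\langle y,z_j\rangle\Big)=m\max_{z\in D}\langle y,z\rangle-\langle y,f\rangle=o(n).$$

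So for each fixed $\sigma$, the atoms that are not $\sigma$-high have total mass $o(m)$. For them we use $|e(z_j)|\le d/h_0$, and for the others Proposition 3. Letting $\sigma\downarrow0$ after $d\to\infty$ gives

$$\operatorname{tr}(B_hM)=\frac{md}\lambda\Big(\alpha\,\frac{S+\nu}S+o(1)\Big)=(1-\alpha)\frac p{S+\nu}\,n+o(n).$$

Since $\lambda\operatorname{tr}M=\alpha n+o(n)$, the middle term of (4) equals $\vartheta_p(1-\alpha)n+o(n)$. The left inequality in (4) proves (a). By Proposition 4, we can choose $h$ so that all $k_j=0$ in case (b), and all $k_j\le k$ in case (c). The right inequality then proves both. ∎

## 6 Discussion

Theorem 2 shows that continuous parameters and random data do not, by themselves, improve the bound of Rosset et al. by any constant factor. Theorem 3 gives a family where the improvement is a constant factor and, for $\alpha>\alpha_p$, identifies it. The order of the tensor matters sharply: the fraction used tends to zero for matrices and is positive from $p=3$ on. Equation (2) also gives $\vartheta_p\to1$ as $p\to\infty$.

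Two questions remain. The first is whether equality in Theorem 3 holds on the whole path. We have not computed $\alpha_p$, and our proof may place it close to one. It is used only to exclude nearly flat directions at the atoms. We conjecture that the formula holds down to $\alpha=0$, where it would give the symmetric nuclear rank of a Gaussian tensor as $(\vartheta_p+o(1))n$.

The second concerns normalization. Theorem 2 uses standardized columns, for which every atom has curvature $I$ in the metric of the fitted values. Normalizing by $|w|$, as weight decay does, changes this curvature, and our proof does not cover that case.

## A Proofs of the Gaussian lemmas

We first prove a scalar inequality, and then Lemmas 1 and 3.

The function $\varphi(x)=(x-1)(x+\nu)/(px)-\log x$ has $\varphi(1)=0$ and $\varphi'(x)=(x-1)(x-\nu)/(px^2)$, and it tends to infinity. So it has exactly one root $S>1$, and $S>\nu$. The derivative of $\Phi(x)=(x+\nu)\log x/(x-1)$ has the sign of $\varphi$. Hence $\min_{x>1}\Phi=\Phi(S)=E_0^2$.

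**Lemma 4.** *For $x>1$ and $0<\zeta\le1$,*

$$\frac{\zeta(x-1)}{(1+\zeta)(x+\nu\zeta)}\le\frac{\log x}{2E_0^2}.$$

*Proof.* Put $A=(1+\zeta)(x+\nu\zeta)/\zeta=x+\nu+x/\zeta+\nu\zeta$. If $x\ge\nu$, then $A\ge2(x+\nu)$, and the claim follows from $\Phi(x)\ge E_0^2$.

If $x=t^2<\nu$, use $A\ge(t+\sqrt\nu)^2$. On $(1,\sqrt\nu]$, the function $(t+\sqrt\nu)^2\log(t^2)/(t^2-1)$ has logarithmic derivative at most

$$\frac1t\Big(\frac1{\log t}-\frac{t^2+1}{t^2-1}\Big)\le0.$$

Its value at $\sqrt\nu$ is $2\Phi(\nu)\ge2E_0^2$. ∎

*Proof (of Lemma 1 from Section 5.1).* Let $f_0=\int L_zz\,dz$ and $a=1-\sigma^2$, and let $q=\omega\cdot\omega'$ for independent uniform unit vectors. Since $\mathbb E[L_zy]=\theta z$, the $L^2$ projection of $f_0$ on linear functions of $y$ is $\theta\Sigma y$. Its second moment is $\theta^2\mathbb Eq^{2p}=O(d/n)$. It therefore suffices to show that $\mathbb E|f_0|^2\sim\theta^2\mathbb Eq^{2p}$.

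If $l$ is the likelihood ratio of $\mathcal N(\mu,1-a)$ to $\mathcal N(0,1)$, and $Z,Z'$ are standard normals with correlation $c$, Gaussian integration gives

$$\mathbb E\,l(Z)l(Z')=(1-a^2c^2)^{-1/2}\exp\frac{\mu^2c}{1+ac}.\tag{13}$$

Consider the values and gradients of $y$ at $\omega^{\otimes p}$ and $\omega'^{\otimes p}$. The $d-2$ gradient coordinates orthogonal to $\omega$ and $\omega'$ form independent pairs with correlation $q^{p-1}$. Orient the remaining tangent direction at each point toward the other point. The value and this last coordinate have cross-covariance

$$V=\begin{pmatrix}q^p&\sqrt{p(1-q^2)}\,q^{p-1}\\ \sqrt{p(1-q^2)}\,q^{p-1}&\nu q^{p-2}(1-q^2)-q^p\end{pmatrix},$$

with $\operatorname{tr}V=\nu q^{p-2}(1-q^2)$ and $\det V=-q^{2p-2}$. Changing the sign of one feature negates all cross-covariances.

Diagonalize $V$ and apply (13). For features of equal or opposite sign, $\mathbb EL_zL_{z'}$ equals

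$$\Lambda_\pm=\det(I-a^2V^2)^{-1/2}(1-a^2q^{2p-2})^{-(d-2)/2}e^{\theta^2R_\pm},$$

where

$$aR_\pm=\frac{q^2\zeta(1-\zeta)}{1+\nu\zeta(1-q^2)-\zeta^2q^2},\qquad\zeta=\pm aq^{p-2}.$$

The denominator is $\det(I\pm aV)\ge(1-a)^2$, so $|R_\pm|\le C|q|^p$, where constants may now depend on $a$ and $E$. Also

$$\mathbb E|f_0|^2=\tfrac12\,\mathbb E_q\big[q^p(\Lambda_+-\Lambda_-)\big].\tag{14}$$

Put $x=(1-a^2q^{2p-2})/(1-q^2)\ge1+(1-a^2)q^2$. If $\zeta\le0$ then $R_\pm\le0$. Otherwise $aR_\pm$ is the left side of Lemma 4. In both cases $e^{\theta^2R_\pm}\le x^{\kappa d/2}$, with $\kappa=E^2/(aE_0^2)<1$. Including the density of $q$, the integrand in (14) is bounded in absolute value by

$$C\sqrt d\,\theta^2q^{2p}\,x^{\kappa d/2-(d-3)/2}\le C\sqrt d\,\theta^2q^{2p}e^{-cdq^2}.$$

Substitute $q=t/\sqrt d$. For fixed $t\ne0$, the prefactors in $\Lambda_\pm$ tend to one and $\theta^2R_\pm\to0$, because $p\ge3$. Moreover $R_+-R_-\sim2q^p$. Dominated convergence gives $\mathbb E|f_0|^2\sim\theta^2\mathbb Eq^{2p}$. ∎

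*Proof (of Lemma 3 from Section 5.3).* Write $y=Y_1$ for a Brownian motion $Y$. The Clark–Ocone formula gives $r=\int_0^1A_t\,dY_t$ with $A_t=\mathbb E[\nabla r(Y_1)\mid Y_t]$, so $\|A_t\|\le1$. For an independent Brownian motion $Y'$, let $\xi=\int_0^1(I-A_tA_t^T)^{1/2}dY_t'$. By Lévy's characterization $r+\xi$ is standard Gaussian, and $\mathbb E[\xi\mid Y]=0$. Apply Jensen's inequality. ∎

## References

Auffinger, A., Ben Arous, G. & Černý, J.: Random matrices and complexity of spin glasses. Comm. Pure Appl. Math. **66** (2013)

Bellec, P.C. & Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics **49** (2021)

Bubeck, S., Eldan, R., Lee, Y.T. & Mikulincer, D.: Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855 (2020)

Candès, E. & Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51** (2005)

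Chen, W.-K. & Sen, A.: Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. Comm. Math. Phys. **350** (2017)

de Dios, J. & Bruna, J.: On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225 (2020)

Del Grande, L., Brune, C. & Carioni, M.: A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785 (2026)

di Dio, P.J. & Kummer, M.: The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. Math. Annalen **380** (2021)

Dossal, C., Kachour, M., Fadili, J., Peyré, G. & Chesneau, C.: The degrees of freedom of the Lasso for general design matrix. Statistica Sinica **23** (2013)

Friedland, S. & Lim, L.-H.: Nuclear norm of higher-order tensors. Math. Comp. **87** (2018)

Hargé, G.: A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields **130** (2004)

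Nelson, E.: The free Markoff field. J. Funct. Anal. **12** (1973)

Poon, C. & Peyré, G.: Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577 (2019)

Rosset, S., Swirszcz, G., Srebro, N. & Zhu, J.: ℓ₁ regularization in infinite dimensional feature spaces. COLT (2007)

Subag, E.: The complexity of spherical p-spin models: a second moment approach. Annals of Probability **45** (2017)

van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
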